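\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\up}[1]{\mathrm{#1}}
\newcommand{\sign}{\operatorname{sign}}

\title{Locally Private Learning of Halfspaces with Public Unlabeled Data:\\
Tight Bounds for Every Fixed Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally private protocols learn a classification rule from randomized messages, and each round of interaction with the users is costly. A single round is known to suffice for halfspaces with margin $\gamma$ if unlabeled samples are public, at a cost polynomial in $1/\gamma$. On the other hand, many rounds allow a cost polynomial in $\log(1/\gamma)$. This paper determines the trade-off between these two extremes. We show that $r$ rounds and $\gamma^{-2/r}$ public and private samples suffice, up to factors polynomial in $r$, the dimension, and the inverse error. We also show that the exponent $2/r$ is optimal for both types of samples and every fixed $r$, even if the dimension and the inverse error are arbitrarily small powers of $1/\gamma$. Specifically, for any $\delta>0$, at least $\gamma^{-2/r+\delta}$ private samples are needed even if the distribution of instances is known, and $\exp(\gamma^{-\Omega(1)})$ are needed if there are at most $\gamma^{-2/r+\delta}$ public samples. In particular, no amount of unlabeled data makes general halfspaces learnable from polynomially many private samples in a constant number of rounds.
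\end{abstract}

\section{Introduction}

In local differential privacy (LDP), each user holds one training sample and sends only randomized messages to the learner \citep{KLNRS11,DJW18}. Most learning algorithms for this model are iterative, so that the questions asked in one round depend on the answers received in the previous ones. Since each round involves a large population of users, the number of rounds is a main obstacle to the use of such algorithms \citep{STU17}.

The role of interaction has been studied most closely for halfspaces. Halfspaces with margin $\gamma$ in $\R^d$ can be learned to error $\varepsilon$ from a number of private samples polynomial in $d$, $1/\varepsilon$, and $\log(1/\gamma)$, using statistical query versions of rescaled perceptrons \citep{BFKV98,DV08,BF15}. These methods use polynomially many rounds. With a single round, \citet{DF19} showed that general halfspaces require exponentially many samples, and \citet{DF20} proved a lower bound of $\exp(\gamma^{-\Omega(1)})$ for margin $\gamma$ (see \citet{ENP22} for other classes). The latter work left open whether a small number of rounds is enough.

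Public unlabeled data provide a way around these lower bounds. With such data, \citet{DF19} learn halfspaces in one round from a number of samples polynomial in $d$, $1/\varepsilon$, and $1/\gamma$, and \citet{SXW22} obtain better bounds under assumptions on the distribution of instances. These results leave open whether unlabeled data can replace interaction for general halfspaces, for which $1/\gamma$ can exceed any fixed polynomial in $d$ and $1/\varepsilon$. The lower bounds above do not address this question, because they use distributions of instances that depend strongly on the target. The separation between interactive and non-interactive protocols in \citet{KLNRS11} does hold for a known distribution of instances, but it concerns masked parities and not halfspaces.

This paper answers the question in the negative and obtains the exact exponent of $1/\gamma$ for each fixed number of rounds. The main contributions are the following.
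\begin{itemize}
\item We give an efficient protocol with $r$ rounds that uses $\gamma^{-2/r}\,\up{poly}(r,d,1/\varepsilon)$ public and private samples. In each round, the users only help to estimate the expectation of one vector (Section~\ref{sec:upper}).
\item We construct distributions with margin $\gamma$ that have nearly the same instances' marginal and that cannot be told apart in $r$ rounds (Sections~\ref{sec:visibility} and~\ref{sec:hard}).
\item We show that the exponent $2/r$ cannot be improved, even if $d$ and $1/\varepsilon$ are only $\gamma^{-\delta}$ for an arbitrary $\delta>0$. Every protocol needs $\gamma^{-2/r+\delta}$ private samples, and protocols with at most $\gamma^{-2/r+\delta}$ public samples need $\exp(\gamma^{-\Omega(1)})$ private samples. These bounds hold for improper learners and for users that take part in every round (Section~\ref{sec:bounds}).
\end{itemize}

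The proofs use several existing techniques. The objective minimized in each round is a version with reject option \citep{BW08} of the dual objective of minimax classification with expectation constraints and a fixed marginal \citep{FT16,MRG23}. Rescaling and removal of outliers are used for halfspaces in \citet{BFKV98} and \citet{DV08}. In the lower bound, we hide variables behind selectors as in \citet{KP97} and \citet{She11}, match moments as in \citet{DKS17} and \citet{DF20}, interpolate at squares as in \citet{Spa08}, and regard polynomial thresholds as halfspaces as in \citet{Dan16}. The information in each message is bounded as in \citet{DJW18} and \citet{ENU20}, and the use of one hidden key per round is in the spirit of masked parities and of pointer chasing \citep{JMR20}. The new elements are an antisymmetric block that hides all subsequent keys at a nearly optimal cost in margin, a small perturbation of the marginal that makes this hiding exponentially accurate, and an analysis showing that one round with $K^2$ samples can multiply the margin by about $K$.

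\emph{Notation:} sets are written in calligraphic letters, and distributions and classification rules in upright letters; $[N]=\{1,2,\ldots,N\}$; the $l$-th component of a vector $v$ is $v^{(l)}$ and its Euclidean norm is $\|v\|$; $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of the absolute values of a vector or of a finitely supported function; $t_+=\max\{t,0\}$; $\I\{\cdot\}$ is the indicator function; and logarithms are natural.

\section{Problem formulation}

Instances belong to the unit ball $\set{X}$ of $\R^d$ and labels to $\set{Y}=\{-1,1\}$. The underlying distribution $\up{p}^*$ on $\set{X}\times\set{Y}$ has margin $\gamma\in(0,1)$ if there is a unit vector $w$ such that $y\,w\T x\geq\gamma$ almost surely. The error probability of a classification rule $\up{h}$, which need not be a halfspace, is denoted by $R(\up{h})$.

The learner receives $m$ independent public instances from the marginal $\up{p}^*_x$. In addition, each of $n$ users holds an independent private sample from $\up{p}^*$. In each of $r$ rounds, all users simultaneously send a message, possibly empty, from a countable set. The distribution of a user's message can depend on that user's sample and on the history, which consists of the public instances, the learner's random coins, and all messages from previous rounds.

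The protocol is $\alpha$-LDP if, for each user and history, the product of the probabilities of the messages sent by that user changes by a factor of at most $e^{\alpha}$ when the user's sample is replaced by any other. We take $0<\alpha\leq1$ throughout.

\begin{definition}
A protocol learns halfspaces with parameters $(d,\gamma,\varepsilon)$ if, for every distribution $\up{p}^*$ with margin $\gamma$ in dimension $d$, it returns a rule $\up{h}$ that satisfies $R(\up{h})\leq\varepsilon$ with probability at least $2/3$.
\end{definition}

The messages of the first round can already depend on the public instances. Hence, the model includes protocols that design a feature mapping, a kernel, or a neural network for the marginal at hand before contacting the users.

\section{Learning from one expectation per round}\label{sec:upper}

This section first describes what can be learned from the instances' marginal and one expectation, and then shows how to accumulate this progress over $r$ rounds.

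\subsection{Minimax rules with reject option}

Let $v:\set{X}\to\R^d$ be a feature mapping with $\|v(x)\|\leq1$. For $C\geq1$, let
\[
\varphi(t)=(1-|t|)_++C|t|,\qquad L(t)=\varphi(t)-Ct .
\]
The function $\varphi$ is even, convex, and $C$-Lipschitz. Since it is even, the objective
\begin{equation}\label{eq:J}
J(\mu)=\E\{L(y\,\mu\T v(x))\}+\lambda\|\mu\|=\E\{\varphi(\mu\T v(x))\}-C\tau\T\mu+\lambda\|\mu\|
\end{equation}
depends on the labels only through the mean vector $\tau=\E\{y\,v(x)\}$.

As in \citet[Section~2.3]{MRG23}, this objective bounds a worst-case risk. Consider the rule that predicts $\sign(\mu\T v(x))$ with probability $\min\{1,|\mu\T v(x)|\}$ and rejects otherwise, and let a rejection cost $1$ and an error cost $2C$. Its expected cost is at most $J(\mu)$ for every distribution with marginal $\up{p}^*_x$ and mean vector within distance $\lambda/C$ of $\tau$. The next result shows that minimizing $J$ is useful even if the margin is too small for $J$ to be near zero.

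\begin{theorem}\label{th:round}
Let $w$ be a unit vector with $y\,w\T v(x)\geq0$ almost surely, and let $K>0$, $0<\beta\leq1/3$, and $\lambda=\beta/K$. If $\mu^*$ satisfies $J(\mu^*)\leq J(\mu)+3\beta$ for all $\mu$ with $\|\mu\|\leq3/\lambda$, then
\begin{align}
\P\big\{y\,{\mu^*}\T v(x)<-1/2\big\}&\leq 2/C,\label{eq:confident}\\
\P\big\{|{\mu^*}\T v(x)|\leq1/2\ \text{ and }\ |w\T v(x)|\geq1/(2K)\big\}&\leq8\beta.\label{eq:slab}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:round}.
\end{proof}

By \eqref{eq:confident}, the confident predictions are seldom wrong. By \eqref{eq:slab}, nearly all the remaining instances lie in a slab of width $1/K$ around the true hyperplane. The learner does not know this slab, but it can stretch it by whitening the remaining instances.

\subsection{Multi-round learning}

Algorithm~\ref{alg} alternates the minimization of \eqref{eq:J} with such a whitening step. It uses the parameters
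\begin{gather*}
q=\Big\lceil\frac{48rd}{\varepsilon}\Big\rceil,\qquad \beta=\frac{1}{192rq},\qquad C=\frac{4r}{\varepsilon},\qquad K=2\sqrt{q}\,\gamma^{-1/r},\qquad\lambda=\frac{\beta}{K},\\
m_0=\Big\lceil\Big(\frac{576\,rC}{\lambda\beta}\Big)^2\Big\rceil,\qquad n_0=\Big\lceil\frac{d^2m_0}{\alpha^2}\Big\rceil .
\end{gather*}

\begin{algorithm}[ht]
\caption{Learning halfspaces in $r$ rounds}\label{alg}
\begin{algorithmic}[1]
\STATE $\set{U}_1\gets\set{X}$, $A_1\gets I$
\FOR{$j=1,2,\ldots,r$}
\STATE Let $v_j(x)=\I\{x\in\set{U}_j\}A_jx$
\STATE Each of $n_0$ new users draws $l$ uniformly from $[d]$ and $\omega\in\{-1,1\}$ with mean $(\alpha/3)\,y\,v_j(x)^{(l)}$, and sends $(l,\omega)$
\STATE $\hat\tau\gets$ average of the vectors $(3d/\alpha)\,\omega\,e_l$, where $e_l$ is the $l$-th standard basis vector
\STATE Let $\hat J$ be the right-hand side of \eqref{eq:J} for $v=v_j$, with $\tau$ replaced by $\hat\tau$ and the expectation replaced by the average over $m_0$ new public instances
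\STATE $\mu_j\gets$ minimizer of $\hat J$ over $\|\mu\|\leq3/\lambda$, up to additive error $\beta$
\STATE $\set{S}_j\gets\{x\in\set{U}_j:|\mu_j\T v_j(x)|\leq1/2\}$
\STATE $\Sigma_j\gets K^{-2}I+\sum_{i=1}^q\I\{x_i\in\set{S}_j\}v_j(x_i)v_j(x_i)\T$ for $q$ new public instances $x_i$
\STATE $A_{j+1}\gets\Sigma_j^{-1/2}A_j$, \ $\set{U}_{j+1}\gets\{x\in\set{S}_j:\|A_{j+1}x\|\leq1\}$
\ENDFOR
\RETURN the rule that predicts $\sign(\mu_j\T v_j(x))$ if $x\in\set{U}_j\setminus\set{S}_j$ for some $j\in[r]$, and $1$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For all $r,d\geq1$ and $\gamma,\varepsilon\in(0,1)$, Algorithm~\ref{alg} is an $\alpha$-LDP protocol with $r$ rounds that learns halfspaces with parameters $(d,\gamma,\varepsilon)$ using
\[
m=O\big(r^{14}d^5\varepsilon^{-7}\gamma^{-2/r}\big),\qquad n=O\big(r^{14}d^7\varepsilon^{-7}\alpha^{-2}\gamma^{-2/r}\big).
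\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:upper}.
\end{proof}

Each user sends a single message of $\lceil\log_2d\rceil+1$ bits. Step 7 minimizes a convex Lipschitz function over a ball, so it can be carried out by a subgradient method in time polynomial in the number of samples. For $\varepsilon\leq1/2$, the theorem shows that $\lceil\log(1/\gamma)/\log(d/\varepsilon)\rceil$ rounds are enough for sample sizes polynomial in $d$, $1/\varepsilon$, $1/\alpha$, and $\log(1/\gamma)$.

\section{Lower bounds}

This section shows that the exponent $2/r$ in Theorem~\ref{th:upper} is optimal. We first construct a function that is nearly uncorrelated with any test that does not know a hidden key. We then nest $r$ copies of this function to define hard distributions, and finally obtain the bounds for the sample sizes.

\subsection{Functions with small visibility}\label{sec:visibility}

Let $k\geq2$ and $N\geq r$ be integers, and let
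\[
D=\frac{k(k-1)}{2},\qquad H=N^k,\qquad Q=4k^2HN^2,\qquad T=r(D+4).
\]
In the following, $C_k$ denotes positive constants that depend only on $k$, and $N$ is larger than a sufficiently large constant $N_0(k)$.

Let $\set{Z}$ be the set of arrays $z=(z_{j,l,i,e})$ indexed by $[r]\times[k]\times[N]\times[2]$ with entries in $\{-Q,\ldots,Q\}$, and let $\E_z$ denote the expectation for $z$ uniform on $\set{Z}$. For each level $j\in[r]$, a key $\theta_j:[k]\times[N]\to[2]$ selects one entry from each pair and defines the vector $s_j\in\Z^k$ with components
\[
s_j^{(l)}=\sum_{i=1}^N z_{j,l,i,\theta_j(l,i)} .
\]
The keys $\theta=(\theta_1,\ldots,\theta_r)$ are drawn independently and uniformly. For any fixed keys and uniform $z$, the $rk$ sums $s_j^{(l)}$ are independent and identically distributed.

The \emph{visibility} of a function $\phi:\Z^k\to\R$ is
\[
\rho(\phi)=\sup_{t:\set{Z}\to[-1,1]}\Big(\E_{\theta_j}\big(\E_z\{t(z)\phi(s_j)\}\big)^2\Big)^{1/2}.
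\]
It is a seminorm bounded by $\|\phi\|_\infty$. By symmetry, it does not depend on $j$ and does not change if the $k$ arguments of $\phi$ are permuted.

The function we hide is given by the Vandermonde polynomial $V(s)=\prod_{l<l'}(s^{(l')}-s^{(l)})$, which has degree $D$. Specifically, for $B=1^2+2^2+\cdots+k^2$, let
\[
\set{W}=\{s\in\Z^k:\ \|s\|^2=B,\ V(s)\neq0\},\qquad\Delta(s)=\sigma(s)\,\I\{s\in\set{W}\},
\]
where $\sigma(s)=1$ if $V(s)\geq0$ and $\sigma(s)=-1$ otherwise. The finite set $\set{W}$ depends only on $k$ and contains $(1,2,\ldots,k)$. The function $\Delta$ changes sign when two of its arguments are exchanged.

\begin{theorem}\label{th:visibility}
There is a finitely supported function $\psi:\Z^k\to\R$ that vanishes outside $\{s\notin\set{W}:V(s)>0\}$ and satisfies
\[
\|\psi\|_\infty\leq C_kN^{-kD},\qquad\rho(\Delta-\psi)\leq C_k(5/8)^{N/2}.
\]
In particular, $\rho(\Delta)\leq C_kN^{-kD}$.
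\end{theorem}
\begin{proof}
See Appendix~\ref{ap:visibility}.
\end{proof}

The visibility of $\Delta$ is polynomially small because $\Delta$ is orthogonal to all polynomials of degree less than $D$. It becomes exponentially small after a correction of polynomially small size. These two facts lead to the bounds for private and public samples, respectively. The reason to use an antisymmetric function is that its number $D$ of vanishing moments is quadratic in $k$, while $\set{W}$ constrains only $k$ sums. As a result, the visibility of $\Delta$ can be an arbitrarily large power of the probability of $\set{W}$.

\subsection{Hard distributions}\label{sec:hard}

For keys $\theta$ and a bit $b\in\set{Y}$, the label of $z$ is $f_1$, where $f_{r+1}=b$ and
\begin{equation}\label{eq:labels}
f_j=\begin{cases}\Delta(s_j)f_{j+1}&\text{if }s_j\in\set{W}\\ \sigma(s_j)&\text{otherwise.}\end{cases}
\end{equation}
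Thus, the levels after $j$ affect the label only through a product with $\Delta(s_j)$.

To define the distributions, let $\psi$ be either the function in Theorem~\ref{th:visibility} or the zero function. Let $\eta=\|\psi\|_\infty\leq1/2$ and $\rho=\rho(\Delta-\psi)$, and let $\pi$ exchange the first two components of a vector. For $g:\set{Y}\to\R$, we write $M(g)=g(1)+g(-1)$ and $F(g)=g(1)-g(-1)$, and we define the affine maps
\begin{equation}\label{eq:G}
(G_sg)(y)=\begin{cases}g(\Delta(s)y)&\text{if }s\in\set{W}\\ \I\{y=\sigma(s)\}\Big(1-\tfrac12\big(\psi(s)+\psi(\pi s)\big)F(g)\Big)&\text{otherwise.}\end{cases}
\end{equation}
If $\delta_b(y)=\I\{y=b\}$ and $u(y)=1/2$, let
\[
g_{\theta,b}(z,\cdot)=G_{s_1}G_{s_2}\cdots G_{s_r}\delta_b,\qquad g^j_\theta(z,\cdot)=G_{s_1}G_{s_2}\cdots G_{s_j}u,\quad j\in[r].
\]
The hard distribution $\up{p}_{\theta,b}$ on $\set{Z}\times\set{Y}$ has probabilities proportional to $g_{\theta,b}$. The reference function $g^j_\theta$ depends only on the first $j$ keys. For functions on $\set{Z}\times\set{Y}$ we write $\langle t,g\rangle=\E_z\sum_yt(z,y)g(z,y)$.

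\begin{theorem}\label{th:hard}
For both choices of $\psi$, the following properties hold.
\begin{itemize}
\item[(1)] Each function $g$ among $g_{\theta,b}$ and $g^j_\theta$ is nonnegative and satisfies $|M(g(z,\cdot))-1|\leq\eta$ for all $z$.
\item[(2)] There is an injective map $\Psi$ from $\set{Z}$ to the unit ball in dimension $N^{3T}$, independent of $\theta$ and $b$, under which each $\up{p}_{\theta,b}$ has margin $N^{-(k+6)T}$.
\item[(3)] For each $\theta$, no classification rule has error probability at most $N^{-rk(k+4)}$ under both $\up{p}_{\theta,1}$ and $\up{p}_{\theta,-1}$.
\item[(4)] For each $j\in[r]$, fixed $\theta_1,\ldots,\theta_{j-1},b$, and $t:\set{Z}\times\set{Y}\to[-1,1]$,
\[
\E_{\theta_j,\ldots,\theta_r}\big\langle t,\,g_{\theta,b}-g^j_\theta\big\rangle^2\leq(2r\rho)^2.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:hard}.
\end{proof}

Property (4) states that a test designed with the first $j-1$ keys may reveal the $j$-th key, but reveals almost nothing beyond it. Hence, $r$ rounds may uncover all the keys, while the bit $b$ requires one more round.

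\subsection{Tight bounds for the sample sizes}\label{sec:bounds}

The above properties result in the following bounds.

\begin{theorem}\label{th:explicit}
Let $k\geq2$ and $N\geq\max\{r,N_0(k)\}$. If an $\alpha$-LDP protocol with $r$ rounds learns halfspaces with parameters
\[
d\geq N^{3T},\qquad\gamma\leq N^{-(k+6)T},\qquad\varepsilon\leq N^{-rk(k+4)},
\]
then $n\geq N^{2kD-5}$. This bound holds even if the protocol only has to succeed for one fixed instances' marginal. If in addition $m\leq N^{2kD-5}$ and the protocol succeeds for all marginals, then $n\geq e^{N/3}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:explicit}.
\end{proof}

Taking $k$ large yields the main lower bound of the paper.

\begin{theorem}\label{th:lower}
For each $r\geq1$ and $\delta>0$ there exist $c,\gamma_0>0$ with the following property. Let $\gamma\leq\gamma_0$, $d\geq\gamma^{-\delta}$, and $\varepsilon\leq\gamma^{\delta}$. Then, any $\alpha$-LDP protocol with $r$ rounds that learns halfspaces with parameters $(d,\gamma,\varepsilon)$ satisfies
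\begin{align}
n&\geq\gamma^{-2/r+\delta}&&\text{even if the instances' marginal is known,}\label{eq:private}\\
n&\geq\exp(\gamma^{-c})&&\text{if }m\leq\gamma^{-2/r+\delta}.\label{eq:public}
\end{align}
\end{theorem}
\begin{proof}
For fixed $k$, let $N=\lfloor\gamma^{-1/((k+6)T)}\rfloor$, so that $\gamma\leq N^{-(k+6)T}$. We have that
\[
N^{3T}\leq\gamma^{-3/(k+6)},\qquad N^{rk(k+4)}\leq\gamma^{-2/(k-1)},
\]
and $N^{2kD-5}=(1-o(1))\gamma^{-a_k/r}$ as $\gamma\to0$, where
\[
a_k=\frac{2kD-5}{(k+6)(D+4)}\ \longrightarrow\ 2\quad\text{as }k\to\infty .
\]
We fix $k$ such that $3/(k+6)\leq\delta$, $2/(k-1)\leq\delta$, and $a_k/r>2/r-\delta$. For $\gamma$ small enough, Theorem~\ref{th:explicit} then gives both bounds with $c=1/(2(k+6)T)$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} have the following consequences for fixed $r$ and $\alpha$, $d=\lceil\gamma^{-\delta}\rceil$, and $\varepsilon=\gamma^\delta$.
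\begin{itemize}
\item With unlimited public data, the optimal number of private samples lies between $\gamma^{-2/r+\delta}$ and $O(\gamma^{-2/r-14\delta})$. Since $\delta$ is arbitrary, the exponent is exactly $2/r$, and each additional round reduces it.
\item The number of public samples has a threshold at the same exponent. With $O(\gamma^{-2/r-12\delta})$ public samples, polynomially many users suffice. With $\gamma^{-2/r+\delta}$ public samples, $\exp(\gamma^{-c})$ users are required.
\item No protocol with a constant number of rounds has $n$ polynomial in $d$, $1/\varepsilon$, and $\log(1/\gamma)$, whatever the value of $m$. Indeed, any such polynomial is smaller than $\gamma^{-2/r+\delta}$ for small $\delta$ and $\gamma$. For the same reason, if $m$ is bounded by such a polynomial, then $n\geq\exp(d^{\Omega(1)})$. In particular, the large-margin assumption in the one-round protocol of \citet{DF19} cannot be removed.
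\end{itemize}

Theorem~\ref{th:explicit} also allows the number of rounds to grow. For $m=0$, it gives the following answer to the question of \citet{DF20} in the case of inverse-polynomial error.

\begin{corollary}
Without public data, an $\alpha$-LDP protocol that learns halfspaces with $n$ polynomial in $d$, $1/\varepsilon$, and $1/\gamma$ needs $\Omega(\log(1/\gamma)/\log\log(1/\gamma))$ rounds for $d=\lceil\gamma^{-1/3}\rceil$ and $\varepsilon=\gamma^{1/3}$.
\end{corollary}
\begin{proof}
We take $k=3$ and $N=\lfloor\gamma^{-1/(63r)}\rfloor$. If $r\leq\log(1/\gamma)/(126\log\log(1/\gamma))$ and $\gamma$ is small, then $N\geq\lfloor\log^2(1/\gamma)\rfloor\geq\max\{r,N_0(3)\}$. Theorem~\ref{th:explicit} gives $n\geq e^{N/3}$, which exceeds any polynomial in $1/\gamma$.
\end{proof}

\section{Conclusion}

The paper determines how far public unlabeled data can replace interaction in the locally private learning of halfspaces. With $r$ rounds, the required numbers of public and private samples both scale as $\gamma^{-2/r}$, and a shortage of public samples can only be compensated by exponentially many users. The optimal exponent is attained by an efficient protocol that estimates one expectation per round. Our bounds do not determine the polynomial factors in $d$ and $1/\varepsilon$ or the best constant $c$ in \eqref{eq:public}. In addition, the lower bounds require an error that decreases as some power of $\gamma$, and we do not know whether the same trade-off holds for constant error.

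\appendix

\section{Proof of Theorem~\ref{th:round}}\label{ap:round}

The function $L$ is nonnegative and non-increasing, has slope at most $-1$ on $(-\infty,1)$, and satisfies $L(0)=1$ and $L(t)\geq C$ for $t\leq-1/2$. Taking $\mu=0$, we get $J(\mu^*)\leq1+3\beta\leq2$. This inequality implies \eqref{eq:confident} by Markov's inequality, and also implies $\|\mu^*\|\leq2/\lambda$.

Let $\mu=\mu^*+Kw$, which satisfies $\|\mu\|\leq3/\lambda$ because $K=\beta/\lambda$. Almost surely,
\[
y\,\mu\T v(x)=y\,{\mu^*}\T v(x)+K|w\T v(x)| .
\]
Therefore, replacing $\mu^*$ by $\mu$ never increases the loss $L$, and decreases it by at least $1/2$ on the event in \eqref{eq:slab}. If $p$ is the probability of that event, then
\[
J(\mu^*)-3\beta\leq J(\mu)\leq J(\mu^*)-p/2+\lambda K,
\]
so that $p\leq8\beta$.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

Each user sends one message, whose probability changes by a factor of at most $(1+\alpha/3)/(1-\alpha/3)\leq e^\alpha$ when the sample changes. Here we use that $\|v_j(x)\|\leq1$ for all $x$, by the definition of $\set{U}_j$. The sample sizes are $m=r(m_0+q)$ and $n=rn_0$, and the stated bounds follow from
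\[
m_0=O\big(r^2C^2K^2\beta^{-4}\big)=O\big(r^{13}d^5\varepsilon^{-7}\gamma^{-2/r}\big).
\]
In the rest of the proof, we first bound the estimation error, then show that the margin grows in each round, and finally bound the probability of the instances discarded in step 10.

For the first step, we condition on the rounds before $j$. The vectors averaged in step 5 are independent, have mean $\tau=\E\{y\,v_j(x)\}$, and have norm $3d/\alpha$. Hence, $\E\|\hat\tau-\tau\|\leq3d/(\alpha\sqrt{n_0})\leq3/\sqrt{m_0}$. The function $\varphi-1$ is $C$-Lipschitz and vanishes at zero, and the Rademacher average of the functions $\mu\T v_j$ with $\|\mu\|\leq3/\lambda$ is at most $3/(\lambda\sqrt{m_0})$. The symmetrization and contraction inequalities \citep[Lemma~6.3 and Theorem~4.12]{LT91} cost a factor of $2$ each, so that
\[
\E\sup_{\|\mu\|\leq3/\lambda}|\hat J(\mu)-J(\mu)|\leq\frac{3C}{\lambda}\cdot\frac{4+3}{\sqrt{m_0}}\leq\frac{\beta}{24r}.
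\]
Thus, with probability at least $1-1/(24r)$, this supremum is at most $\beta$. In that case, $J(\mu_j)\leq J(\mu)+3\beta$ whenever $\|\mu\|\leq3/\lambda$.

For the second step, let $w$ be a unit vector that attains margin $\gamma$, and define $w_1=w/\gamma$ and $w_{j+1}=\Sigma_j^{1/2}w_j$. For every $j$, we have that
\begin{equation}\label{eq:invariant}
y\,w_j\T A_jx=y\,w\T x/\gamma\geq1\quad\text{almost surely.}
\end{equation}
On the event of the first step, Theorem~\ref{th:round} applies to $v_j$, $\mu_j$, and $\bar w_j=w_j/\|w_j\|$. By \eqref{eq:slab}, except with probability $8\beta q=1/(24r)$, all the instances $x_i\in\set{S}_j$ in step 9 satisfy $|\bar w_j\T v_j(x_i)|<1/(2K)$. Then
\[
\frac{\|w_{j+1}\|^2}{\|w_j\|^2}=\bar w_j\T\Sigma_j\bar w_j\leq\frac{1+q/4}{K^2}\leq\frac{q}{K^2}=\frac{\gamma^{2/r}}{4}.
\]
With probability at least $11/12$, these events occur in all $r$ rounds. In that case $\|w_{r+1}\|\leq2^{-r}<1$. Since $\|A_{r+1}x\|\leq1$ on $\set{U}_{r+1}$, equation \eqref{eq:invariant} implies that $\set{U}_{r+1}$ has probability zero. In addition, by \eqref{eq:confident}, the errors on the sets $\set{U}_j\setminus\set{S}_j$ have total probability at most $2r/C=\varepsilon/2$.

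For the last step, we condition on everything before step 9 of round $j$. Let $x_0$ be an independent instance, $a_i=\I\{x_i\in\set{S}_j\}v_j(x_i)$ for $0\leq i\leq q$, and $\Sigma=\Sigma_j+a_0a_0\T$. If $x_0\in\set{S}_j\setminus\set{U}_{j+1}$, then $t=a_0\T\Sigma_j^{-1}a_0>1$, and hence $a_0\T\Sigma^{-1}a_0=t/(1+t)>1/2$. The $q+1$ nonnegative variables $a_i\T\Sigma^{-1}a_i$ are exchangeable, and their sum is the trace of $I-K^{-2}\Sigma^{-1}$, which is at most $d$. Therefore,
\[
\E\sum_{j=1}^r\up{p}^*_x(\set{S}_j\setminus\set{U}_{j+1})\leq\frac{2rd}{q+1}\leq\frac{\varepsilon}{24},
\]
and this sum exceeds $\varepsilon/2$ with probability at most $1/12$. The sets $\set{U}_j\setminus\set{S}_j$, $\set{S}_j\setminus\set{U}_{j+1}$, and $\set{U}_{r+1}$ partition $\set{X}$. Hence, $R(\up{h})\leq\varepsilon$ with probability at least $5/6$.\qed

\section{Proof of Theorem~\ref{th:visibility}}\label{ap:visibility}

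We first construct a small function $\psi$ with the same moments as $\Delta$ up to degree $N-1$, and then bound the visibility of their difference.

For the first step, note that
\begin{equation}\label{eq:antisym}
\sum_s\Delta(s)P(s)=0\quad\text{for every polynomial $P$ of degree less than $D$.}
\end{equation}
Indeed, the sum does not change if $P$ is replaced by its antisymmetrization. That polynomial is divisible by $V$ and has degree less than $D$, so it is zero.

We use the coordinates $a(s)=(s^{(1)},s^{(2)}-s^{(1)},\ldots,s^{(k)}-s^{(k-1)})$, which define a linear bijection of $\Z^k$. For $\nu\in[N]^k$, let $s[\nu]$ be the point with $a(s[\nu])^{(l)}=H\nu_l^2$ for all $l$. Its components are strictly increasing and at least $H$. Hence, $V(s[\nu])>0$ and, for $N$ large, $s[\nu]\notin\set{W}$. In addition, $\|s[\nu]\|_1\leq k^2HN^2=Q/4$.

The Lagrange polynomials for the nodes $H,4H,\ldots,N^2H$ are
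\[
\ell_i(a)=c_i\prod_{i'\in[N]\setminus\{i\}}\Big(1-\frac{a}{Hi'^2}\Big),\qquad|c_i|=\prod_{i'\in[N]\setminus\{i\}}\frac{i'^2}{|i'^2-i^2|}=\frac{2\,(N!)^2}{(N-i)!\,(N+i)!}\leq2 .
\]
We define
\begin{equation}\label{eq:psi}
\psi(s[\nu])=\sum_{s\in\set{W}}\Delta(s)\prod_{l=1}^k\ell_{\nu_l}\big(a(s)^{(l)}\big),\qquad\nu\in[N]^k,
\end{equation}
and $\psi=0$ elsewhere. Interpolation on the grid of nodes is exact for polynomials of degree less than $N$. Therefore, $\phi=\Delta-\psi$ satisfies
\begin{equation}\label{eq:moments}
\sum_s\phi(s)P(s)=0\quad\text{for every polynomial $P$ of degree less than $N$.}
\end{equation}

The product in \eqref{eq:psi} is a polynomial in $s$. Since $\sum_ii^{-2}\leq2$, its homogeneous part of degree $e$ is at most $2^k(2\|a(s)\|_1/H)^e$ in absolute value. By \eqref{eq:antisym}, the parts with $e<D$ do not contribute to \eqref{eq:psi}. For $N$ large, we have $2\|a(s)\|_1/H\leq1/2$ on $\set{W}$, and summing the geometric series over $e\geq D$ gives
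\[
\|\psi\|_\infty\leq C_kH^{-D}=C_kN^{-kD},\qquad\|\phi\|_1\leq|\set{W}|+N^k\|\psi\|_\infty\leq C_k .
\]

For the second step, we fix a level $j$ and a function $t:\set{Z}\to[-1,1]$. For $\xi\in[-\pi,\pi]^k$, let
\[
\hat\phi(\xi)=\sum_s\phi(s)e^{-\up{i}\xi\T s},\qquad\Gamma(\xi)=\Big(\E_{\theta_j}\big|\E_z\{t(z)e^{\up{i}\xi\T s_j}\}\big|^2\Big)^{1/2}\leq1 .
\]
(In this appendix, $\pi$ denotes the usual constant.) By Fourier inversion and Minkowski's inequality,
\[
\Big(\E_{\theta_j}\big(\E_z\{t(z)\phi(s_j)\}\big)^2\Big)^{1/2}\leq\sup_\xi|\hat\phi(\xi)|\,\Gamma(\xi).
\]

Suppose first that $\|\xi\|_\infty<\pi/Q$. The support of $\phi$ is contained in $\{\|s\|_1\leq Q/4\}$, where $|\xi\T s|\leq1$. By \eqref{eq:moments} and Taylor's theorem, $|\hat\phi(\xi)|\leq\|\phi\|_1/N!\leq\|\phi\|_1(5/8)^{N/2}$.

Suppose now that $|\xi^{(l)}|\geq\pi/Q$ for some $l$. The characteristic function $\kappa$ of the uniform distribution on $\{-Q,\ldots,Q\}$ is real and satisfies
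\[
|\kappa(\xi^{(l)})|\leq\frac{1}{(2Q+1)|\sin(\xi^{(l)}/2)|}\leq\frac{\pi}{(2Q+1)|\xi^{(l)}|}\leq\frac12 .
\]
Consider the Gram matrix, with respect to $\E_z$, of the $2^{kN}$ functions $z\mapsto e^{\up{i}\xi\T s_j}$ indexed by the key. Its entry for two keys is the product of $\kappa(\xi^{(l')})^2$ over the positions $(l',i)$ at which they differ. The entries are nonnegative and each row has sum $\prod_{l'}(1+\kappa(\xi^{(l')})^2)^N$, which is then the largest eigenvalue. Since $\E_zt^2\leq1$,
\[
\Gamma(\xi)^2\leq\prod_{l'=1}^k\Big(\frac{1+\kappa(\xi^{(l')})^2}{2}\Big)^N\leq(5/8)^N .
\]
As $|\hat\phi(\xi)|\leq\|\phi\|_1$, the two cases give $\rho(\phi)\leq C_k(5/8)^{N/2}$. The last claim follows from $\rho(\Delta)\leq\rho(\phi)+\|\psi\|_\infty$.\qed

\section{Proof of Theorem~\ref{th:hard}}\label{ap:hard}

\emph{Property (1).} Let $g\geq0$ satisfy $|M(g)-1|\leq\eta$, so that $|F(g)|\leq2$. If $s\in\set{W}$, then $G_s$ permutes the values of $g$. If $s\notin\set{W}$, at most one of $\psi(s)$ and $\psi(\pi s)$ is nonzero, because $V(\pi s)=-V(s)$. Hence, the factor in parentheses in \eqref{eq:G} lies in $[1-\eta,1+\eta]$. In both cases $G_sg\geq0$ and $|M(G_sg)-1|\leq\eta$, and the property follows by induction from $\delta_b$ and $u$. The same induction shows that $g_{\theta,b}(z,y)=0$ unless $y$ is the label $f_1$ in \eqref{eq:labels}.

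\medskip
\emph{Property (2).} For a polynomial $P$ in the variables $s_j^{(l)}$, let $\|P\|_*$ be the sum of the absolute values of its coefficients, where the coefficient of a monomial of degree $e$ is multiplied by $(QN)^e$. This norm is submultiplicative, and $|P|\leq\|P\|_*$ on $\set{Z}$ because $|s_j^{(l)}|\leq QN$. Let $P_{r+1}=b$ and
\[
P_j=1+2V(s_j)\Big(P_{j+1}+2\|P_{j+1}\|_*\big(\|s_j\|^2-B\big)^2\Big).
\]
These polynomials have integer coefficients and take odd values. We show by backward induction that $\sign P_j=f_j$. If $V(s_j)=0$, then $P_j=1=\sigma(s_j)$. If $V(s_j)\neq0$ and $\|s_j\|^2\neq B$, the term in large parentheses is a positive integer, so that $\sign P_j=\sigma(s_j)$. If $s_j\in\set{W}$, that term equals $P_{j+1}$, so that $\sign P_j=\Delta(s_j)f_{j+1}$. Therefore, $yP_1\geq1$ on the support of $\up{p}_{\theta,b}$.

The degree of $P_1$ is at most $rD+4\leq T$. In addition, $\|P_j\|_*\leq C_k(QN)^{D+4}\|P_{j+1}\|_*$ and $QN=4k^2N^{k+3}$. For $N\geq N_0(k)$, the factor in this recursion is at most $N^{(k+4)(D+4)}$, and hence $\|P_1\|_*\leq N^{(k+4)T}$.

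Let $\bar z=(1,z/Q)\in\R^{2rkN+1}$, $d_0=(2rkN+1)^T\leq N^{3T}$, and
\[
\Psi(z)=\bar z^{\otimes T}/\sqrt{d_0},
\]
completed with zeros. This map is injective and satisfies $\|\Psi(z)\|\leq1$. The constant $1$ is a linear function of $\bar z$ with norm $1$, and each $s_j^{(l)}$ is a linear function of $\bar z$ with norm $Q\sqrt N\leq QN$. Hence, a monomial of degree $e\leq T$ is a linear function of $\bar z^{\otimes T}$ with norm at most $(QN)^e$. It follows that $P_1=w\T\Psi(z)$ for a vector with $\|w\|\leq\sqrt{d_0}\,\|P_1\|_*\leq N^{(k+6)T}$, which gives the margin.

\medskip
\emph{Property (3).} Let $S_i$ be the sum of $i$ independent uniform variables on $\{-Q,\ldots,Q\}$. The distribution of $S_{N-1}$ is symmetric and unimodal, as a convolution of such distributions, and its support is contained in $[-(N-1)Q,(N-1)Q]$. Hence, $\P\{0\leq S_{N-1}\leq Q\}\geq1/(2N)$. For each integer $a\in[0,Q]$, we get
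\[
\P\{S_N=a\}=\frac{\P\{|S_{N-1}-a|\leq Q\}}{2Q+1}\geq\frac{1}{2N(2Q+1)}.
\]
Since $(1,\ldots,k)\in\set{W}$, for uniform $z$ and $N\geq N_0(k)$ we have $\P\{s_j\in\set{W}\}\geq4N^{-k(k+4)}$. The event $\set{E}=\{z:s_j\in\set{W}\text{ for all }j\}$ then has uniform probability at least $4N^{-rk(k+4)}$.

On $\set{E}$, we have $M(g_{\theta,b}(z,\cdot))=1$, and the labels for $b=1$ and $b=-1$ are opposite. By property (1), the normalizing constant $\langle1,g_{\theta,b}\rangle$ is at most $3/2$. Therefore, the two error probabilities of any rule add up to at least $(8/3)N^{-rk(k+4)}$, so that one of them exceeds $N^{-rk(k+4)}$.

\medskip
\emph{Property (4).} Let $\phi_1=\Delta-\psi$ and $\phi_{-1}(s)=\phi_1(\pi s)=-\Delta(s)-\psi(\pi s)$. Both functions have visibility $\rho$. For every $s$, $g$, and $y$, we have that
\begin{equation}\label{eq:identity}
(G_sg-G_su)(y)=\tfrac12\phi_y(s)F(g)+\tfrac12\I\{s\in\set{W}\}\big(M(g)-1\big).
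\end{equation}
For $s\in\set{W}$, this follows from $g(\Delta(s)y)=(M(g)+y\Delta(s)F(g))/2$ and $\phi_y(s)=y\Delta(s)$. For $s\notin\set{W}$, it follows because $\psi(s)\neq0$ only if $\sigma(s)=1$, and $\psi(\pi s)\neq0$ only if $\sigma(s)=-1$.

Let $g_l=G_{s_l}\cdots G_{s_r}\delta_b$ and $g_{r+1}=\delta_b$. Adding \eqref{eq:identity} over $y$ and using $M(G_su)=1$, we get
\[
M(g_l)-1=\tfrac12(\phi_1+\phi_{-1})(s_l)F(g_{l+1})+\I\{s_l\in\set{W}\}\big(M(g_{l+1})-1\big).
\]
Since $M(g_{r+1})=1$, substituting this recursion in \eqref{eq:identity} gives
\begin{equation}\label{eq:expansion}
(g_j-G_{s_j}u)(y)=\tfrac12\phi_y(s_j)F(g_{j+1})+\tfrac14\sum_{l=j+1}^r\I\{s_j,\ldots,s_{l-1}\in\set{W}\}(\phi_1+\phi_{-1})(s_l)F(g_{l+1}).
\end{equation}

The function $(g_{\theta,b}-g^j_\theta)(z,\cdot)$ is the image of \eqref{eq:expansion} under the linear part of $G_{s_1}\cdots G_{s_{j-1}}$. By \eqref{eq:G}, the linear part of each $G_s$ does not increase $\|\cdot\|_1$, so its adjoint does not increase $\|\cdot\|_\infty$. Hence,
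\[
\langle t,g_{\theta,b}-g^j_\theta\rangle=\langle t',g_j-G_{s_j}u\rangle
\]
for a function $t':\set{Z}\times\set{Y}\to[-1,1]$ determined by $t$ and $\theta_1,\ldots,\theta_{j-1}$. By \eqref{eq:expansion} and $|F(g_{l+1})|\leq2$, the right-hand side is a sum of at most $2r$ terms of the form $\E_z\{t''(z)\phi_{\pm1}(s_l)\}$, where $l\geq j$, $|t''|\leq1$, and $t''$ does not depend on $\theta_l$. Conditioning on the keys other than $\theta_l$ shows that each term has mean square at most $\rho^2$. The property follows by Minkowski's inequality.\qed

\section{Proof of Theorem~\ref{th:explicit}}\label{ap:explicit}

We compare the execution of the protocol with a simulation that does not use the bit $b$. The two bounds are then obtained from the two choices of $\psi$.

In the real execution, $\theta$ and $b$ are independent and uniform, and the samples come from $\up{p}_{\theta,b}$. We identify $z$ with $\Psi(z)$, completed with zeros up to dimension $d$. By property (2) in Theorem~\ref{th:hard}, the protocol succeeds with probability at least $2/3$. We fix a value of the learner's coins for which this remains true on average over $\theta$ and $b$.

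We first describe the distribution of the messages of round $j$ given the history before that round. Fix a sample $(z_0,y_0)$. For user $i$, let $\Lambda_i(z,y)$ be the product of the probabilities of the user's past messages for sample $(z,y)$, divided by the same product for $(z_0,y_0)$. Let $q_i(o)$ be the probability that the next message is $o$ for sample $(z_0,y_0)$. By privacy, messages with $q_i(o)=0$ are not sent for any sample. For the other messages, let $\Lambda_{i,o}$ be defined as $\Lambda_i$ with the message $o$ included. Privacy implies that $\Lambda_i$ and $\Lambda_{i,o}$ take values in $[1/e,e]$.

The likelihood of the history factorizes over the users. Hence, if the private samples have probabilities proportional to $g$, the messages of round $j$ are conditionally independent with distributions
\begin{equation}\label{eq:kernel}
\up{k}_i^g(o)=q_i(o)\frac{\langle\Lambda_{i,o},g\rangle}{\langle\Lambda_i,g\rangle}.
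\end{equation}
The real execution uses $g=g_{\theta,b}$ in every round. In the simulation, the public instances are uniform on $\set{Z}$, and the messages of round $j$ are drawn from \eqref{eq:kernel} with $g=g^j_\theta$. The simulated history before round $j$, together with $\theta_1,\ldots,\theta_{j-1}$, is then independent of $(\theta_j,\ldots,\theta_r,b)$. In particular, the simulated output and $\theta$ are jointly independent of $b$. By property (3), this output has error at most $\varepsilon$ under $\up{p}_{\theta,b}$ with probability at most $1/2$.

We now couple the two processes, with the same $\theta$ and $b$, using a maximal coupling at each stage as long as their histories agree. The probability that they ever differ is at most the sum over the stages of the expected total variation distances, with the expectations taken under the simulation.

For the public instances, property (1) shows that the ratio between the real marginal and the uniform distribution lies in $[1-4\eta,1+4\eta]$. Their $\chi^2$-divergence, and hence their Kullback--Leibler divergence, is at most $16\eta^2$. By Pinsker's inequality, the total variation distance for $m$ instances is at most $\sqrt{8m}\,\eta$.

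For round $j$, let $g=g_{\theta,b}$ and $g'=g^j_\theta$. By property (1), all the inner products in \eqref{eq:kernel} for $g$ and $g'$ lie in $[1/(2e),3e/2]$. Therefore, for an absolute constant $c_1$,
\begin{align*}
\chi^2\big(\up{k}_i^g\,\|\,\up{k}_i^{g'}\big)&=\sum_oq_i(o)\frac{\langle\Lambda_i,g'\rangle}{\langle\Lambda_{i,o},g'\rangle}\Big(\frac{\langle\Lambda_{i,o},g\rangle}{\langle\Lambda_i,g\rangle}-\frac{\langle\Lambda_{i,o},g'\rangle}{\langle\Lambda_i,g'\rangle}\Big)^2\\
&\leq c_1\sum_oq_i(o)\Big(\langle\Lambda_{i,o},g-g'\rangle^2+\langle\Lambda_i,g-g'\rangle^2\Big).
\end{align*}
We condition on $\theta_1,\ldots,\theta_{j-1}$, $b$, and the simulated history before round $j$. This fixes $q_i$, $\Lambda_i$, and $\Lambda_{i,o}$, and leaves $\theta_j,\ldots,\theta_r$ independent and uniform. Property (4), applied to $\Lambda_i/e$ and $\Lambda_{i,o}/e$, shows that the expectation of the above divergence is at most $8e^2c_1r^2\rho^2$. Adding over the $n$ users and using the inequalities of Pinsker and Jensen, the expected total variation distance in round $j$ is at most $c_2\sqrt n\,r\rho$ for an absolute constant $c_2$.

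Combining the stages and using $r\leq N$, we obtain
\begin{equation}\label{eq:final}
\frac23\leq\frac12+\sqrt{8m}\,\eta+c_2N^2\sqrt n\,\rho .
\end{equation}

If we take $\psi=0$, then $\eta=0$ and all the distributions $\up{p}_{\theta,b}$ have the uniform marginal. By Theorem~\ref{th:visibility}, $\rho\leq C_kN^{-kD}$, so that \eqref{eq:final} gives $n\geq N^{2kD-4}/C_k\geq N^{2kD-5}$ for any $m$.

If we take $\psi$ as in Theorem~\ref{th:visibility} and $m\leq N^{2kD-5}$, then $\sqrt{8m}\,\eta\leq C_kN^{-5/2}\leq1/12$. In this case $\rho\leq C_k(5/8)^{N/2}$, so that \eqref{eq:final} gives $n\geq(8/5)^N/(C_kN^4)\geq e^{N/3}$.\qed

\end{document}
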